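# How many rank inequalities does a matroidal knapsack cut need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A cut for the intersection of a matroid with a knapsack has order at most $k$ if it follows, for 0/1 points, from the knapsack constraint and $k$ rank inequalities. We study the worst-case gap left by all such cuts for matroids of rank at most $R$. The gap tends to 2 when $k=o(\log R)$. For fixed small $\varepsilon$ and large $R$, the order needed for gap $1+\varepsilon$ is $\Theta(\varepsilon^{-2}\log R)$, with absolute constants. Some problems on $n$ elements have facets of order $2^n/n^{O(1)}$.

## 1 Problem statement and definitions

Let $(E,\mathcal M)$ be a matroid with rank function $r$ and closure $\mathrm{cl}$. Each element has an integer weight $a_e\ge0$, and $\mathcal K$ is the family of sets of weight at most $b$. Put $\mathcal L=\mathcal M\cap\mathcal K$, and let $P_{\mathcal M},P_{\mathcal K},P_{\mathcal L}$ be the convex hulls of the characteristic vectors. We write $x(F)=\sum_{e\in F}x_e$, and logarithms are binary. By Edmonds' theorem [12], $P_{\mathcal M}$ is described by $x\ge0$ and the rank inequalities

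$$x(F)\le r(F),\qquad F\subseteq E. \tag{1}$$

The source paper [1] gives cuts for $P_{\mathcal L}$ that remove a fractional vertex of $P_{\mathcal M}\cap P_{\mathcal K}$. Before lifting, each of them comes from the knapsack and a single inequality (1), that of the set called $P\cup T$ there. We ask how strong all cuts of this kind can be, and how many rank inequalities a cut must combine to do better.

Given a family $\mathcal F$ of subsets of $E$, call $X$ *$\mathcal F$-feasible* if $a(X)\le b$ and $|X\cap F|\le r(F)$ for every $F\in\mathcal F$. Let $P(\mathcal F)$ be the convex hull of these sets. The *order* of a valid inequality for $P_{\mathcal L}$ is the least $|\mathcal F|$ for which it is valid for $P(\mathcal F)$. For $k\ge1$, the inequalities of order at most $k$ describe

$$P^k=\bigcap_{|\mathcal F|\le k}P(\mathcal F),\qquad P_{\mathcal L}\subseteq P^k\subseteq P_{\mathcal M}\cap P_{\mathcal K}.$$

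The *gap* $\gamma(k,R)$ is the supremum of $cx$ over all problems with $r(E)\le R$, all profit vectors $c\ge0$ whose maximum on $P_{\mathcal L}$ is at most 1, and all $x\in P^k$.

We show that the gap falls from 2 to 1 on the scale $k\approx\log R$, and we find the rate at both ends (Theorem 5.1). In particular, all cuts of order at most one together leave a gap of $2-\Theta(\log\log R/\log R)$.

Cuts from a knapsack and one cardinality constraint appear in [7]. One-row closures and closures from $k$ aggregated rows of general packing problems are analysed in [2]. For matroidal knapsacks, Lagrangean relaxation [3, 11] gives the upper bound 2 on the gap. Approximation schemes are given in [8, 4, 6], the last with running time $|E|^{O(1)}(1/\varepsilon)^{O(1/\varepsilon)}$. They optimize over entire matroids, where one dual solution may use $R$ rank inequalities. An oracle lower bound is proved in [5]. We know of no earlier bounds on the order needed for a given gap.

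## 2 Valid inequalities of small order

The first lemma is the known Lagrangean argument of [3, 11].

**Lemma 2.1** Let $N$ be a matroid on $S\subseteq E$, let $0\le c_e\le p$ on $S$, and let $\beta\ge0$. Put $z=\max\{cy:y\in P_N,\ ay\le\beta\}$. Then some independent set $I$ of $N$ has $a(I)\le\beta$ and $c(I)\ge z-p$. Moreover, for some $\mu\ge0$,

$$z=\mu\beta+\int_0^\infty r_N(\{e\in S:c_e-\mu a_e>\theta\})\,d\theta .$$

**Proof:** An optimal vertex lies on an edge or at a vertex of $P_N$. The ends of an edge differ by adding, deleting or exchanging one element [12, Theorem 40.6], so the lighter end serves as $I$. The formula follows from linear programming duality and the greedy algorithm. □

The next theorem shows that a slight weakening of any valid inequality with non-negative coefficients has logarithmic order. Profit classes are used as in [8, 6], and their greedy representatives come from [4].

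**Theorem 2.2** Let $r(E)\le R$, let $c\ge0$, and let $cx\le1$ be valid for $P_{\mathcal L}$. For every integer $h\ge14$, the inequality $cx\le1+13/h$ has order at most $2h^2\log R+h^{O(h)}$.

**Proof:** The knapsack excludes the elements heavier than $b$, and one rank inequality excludes the loops. Delete all these, so that $c_e\le1$. Put $\eta=1/h$, $g=3h^2$ and

$$S=\{e:c_e\le\eta\},\qquad F(\mu,\theta)=\{e\in S:c_e-\mu a_e>\theta\}.$$

1) *The first family.* Split $E\setminus S$ into at most $h^2$ classes, within which profits differ by at most $\eta^2$. Scan each class by non-decreasing weight, greedily collecting an independent set of at most $g$ elements. Let $G_e$ be the set collected just after $e$ is scanned.

The elements of $G_e$ have weight at most $a_e$ and profit at least $c_e-\eta^2$. Also $e\in\mathrm{cl}(G_e)$ unless $r(G_e)=g$. There are at most $gh^2$ different sets $G_e$. Write $G(Y)=\bigcup_{e\in Y}G_e$.

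Let $\Gamma$ be the set of multiples of $\eta^3$ in $[\eta^2,\eta]$. Let $\mathcal F_1$ consist of the flats of rank less than $g$ of the form

$$\mathrm{cl}\big(G(Y)\cup F(\mu,\theta)\big),\qquad Y\subseteq E\setminus S,\quad |Y|\le3h,\quad\mu\ge0,\quad\theta\in\Gamma .$$

For fixed $G(Y)$ and $\theta$ these flats form a chain, so there are at most $g$ of them. Hence $|\mathcal F_1|\le gh^2(gh^2+1)^{3h}=h^{O(h)}$.

2) *The second family.* The function

$$\psi(\mu)=\int_0^{\eta^2}r(F(\mu,\theta))\,d\theta$$

is the maximum value of an independent subset of $S$ for the values $\min\{\eta^2,(c_e-\mu a_e)^+\}$. It is therefore continuous and non-increasing. For $l=1,\dots,2h$, let $\mu_l$ be the least $\mu\ge0$ with $\psi(\mu)\le l\eta$, if there is one.

For each such $l$ and each $s=0,\dots,\lceil h\log R\rceil$, put into $\mathcal F_2$ the largest of the sets $F(\mu_l,\theta)$, $\theta\ge0$, whose rank is at most $(1+\eta)^s$. Then $|\mathcal F_2|\le2h(h\log R+2)$. Since $(1+\eta)^h\ge2$ and there are no loops, every $\mathcal F_2$-feasible $X$ satisfies

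$$|X\cap F(\mu_l,\theta)|\le(1+\eta)\,r(F(\mu_l,\theta))\qquad\text{for all }\theta\ge0. \tag{2}$$

3) *Replacing the large elements.* Let $X$ be $(\mathcal F_1\cup\mathcal F_2)$-feasible. We show that $c(X)\le1+13\eta$. It suffices to treat $c(X)<3$, because any other $X$ has a subset with profit in $[2,3)$.

Thus $Y=X\setminus S$ has fewer than $3h$ elements, and $X$ has fewer than $g$ elements of profit above $\eta^2$. For $Y'\subseteq Y$, $\mu\ge0$ and $\theta\in\Gamma$ we have

$$|Y'|+|X\cap F(\mu,\theta)|\le r\big(G(Y')\cup F(\mu,\theta)\big). \tag{3}$$

This is clear if the right side is at least $g$. Otherwise the closure of the set on the right belongs to $\mathcal F_1$ and contains $Y'$, which again gives (3).

We use the Rado–Perfect theorem [10, Section 11.2]. Given subsets $A_e$ of a matroid, the index sets that have an independent system of distinct representatives form a matroid. The rank of $U$ in it is the minimum of $r(\bigcup_{e\in U'}A_e)+|U\setminus U'|$ over $U'\subseteq U$.

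Take $A_e=G_e$ for $e\in Y$ and $A_e=\{e\}$ for $e\in S$. Since $F(\mu,\eta)=\emptyset$, (3) shows that $Y$ is independent in this matroid. Contracting $Y$ gives a matroid $N$ on $S$ with

$$r_N(F)=\min_{Y'\subseteq Y}\big(r(G(Y')\cup F)-|Y'|\big)\ge r(F)-3h. \tag{4}$$

Apply Lemma 2.1 to $N$ with $\beta=a(X\cap S)$, obtaining $z$, $I$ and $\mu$. The set $I$, together with suitable representatives of the sets $G_e$, $e\in Y$, belongs to $\mathcal M$ and weighs at most $a(X)$. Its profit is at least $(z-\eta)+(c(Y)-3\eta)$. Therefore

$$c(Y)+z\le1+4\eta. \tag{5}$$

4) *Bounding the small elements.* We have

$$c(X\cap S)\le\mu\beta+\int_0^\eta|X\cap F(\mu,\theta)|\,d\theta .$$

By (3) and (4), $|X\cap F(\mu,\theta)|\le r_N(F(\mu,\theta))$ for $\theta\in\Gamma$. Both sides are non-increasing in $\theta$. Compare each interval of the grid $\Gamma$ with the preceding one, and bound the first by $g\eta^3=3\eta$. This gives

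$$\int_{\eta^2}^{\eta}|X\cap F(\mu,\theta)|\,d\theta\le3\eta+\int_{\eta^2}^{\eta}r_N(F(\mu,\theta))\,d\theta .$$

By (4) and (5), $\psi(\mu)\le z+3\eta\le2$. Take the least $l\ge1$ with $\psi(\mu)\le l\eta$. Then $\mu_l\le\mu$ and $\psi(\mu_l)\le\min\{2,\psi(\mu)+\eta\}$. By (2) and (4),

$$\int_0^{\eta^2}|X\cap F(\mu,\theta)|\,d\theta\le(1+\eta)\psi(\mu_l)\le\psi(\mu)+3\eta\le6\eta+\int_0^{\eta^2}r_N(F(\mu,\theta))\,d\theta .$$

Hence $c(X\cap S)\le z+9\eta$, and (5) completes the proof. □

Below logarithmic order, the cuts still improve a little on the bound 2.

**Theorem 2.3** For $k\ge1$, $R\ge2$ and every real $\Lambda\ge2$,

$$2-\gamma(k,R)=\Omega\left(\Big(\Lambda+\frac{\log R}{k\log\Lambda}\Big)^{-1}\right),$$

with an absolute constant.

**Proof:** Let $c\ge0$ have maximum at most 1 on $P_{\mathcal L}$. Suppose that $x\in P^k$ has $cx\ge2-\delta$, where $0<\delta\le10^{-6}$. It suffices to bound such $\delta$ from below.

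Write $v(U)=\sum_{e\in U}c_ex_e$. The point $x$ vanishes on loops and on elements heavier than $b$. Delete them, so that $c_e\le1$. For every $\mathcal F$ with $|\mathcal F|\le k$, we regard $x$ as the mean of a random $\mathcal F$-feasible set $X$.

Lemma 2.1 gives $\mu\ge0$ such that the sets $F_\theta=\{e:c_e-\mu a_e>\theta\}$ satisfy

$$\mu b+\int_0^\infty r(F_\theta)\,d\theta\le2. \tag{6}$$

Further, suppose that $c_e\ge p$, that $y\in P_{\mathcal M}$ is supported on elements of profit below $p$, and that $ay\le b-a_e$. Rounding $y$ by Lemma 2.1, adding $e$ and discarding at most one other element shows that

$$c_e+cy\le1+2p. \tag{7}$$

1) *Large profits.* For $\delta<p\le1/2$, put $B_p=\{e:c_e>1-p\}$ and $V_p=\{e:p\le c_e\le1-p\}$. Apply Lemma 2.1 to the profits $\min\{c_e,1-p\}$. Since $c_e-(1-p)\le pc_e$, we obtain $2-\delta\le2-p+p\,v(B_p)$. Hence

$$x(B_p)\ge v(B_p)\ge1-\delta/p. \tag{8}$$

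Let $e_p$ be a lightest element of $B_p$, and let $\Pi_p=\mathrm{cl}(\{e_p\})$. Two non-parallel elements of total profit above 1 cannot fit together in the knapsack. So an element of $(B_p\cup V_p)\setminus\Pi_p$ does not fit with $e_p$, nor with any other element of $B_p$. Likewise, no element of $V_p\cap\Pi_p$ fits with one of $B_p\setminus\Pi_p$.

Therefore a $\{\Pi_p\}$-feasible set has at most one element in $B_p\cup(V_p\cap\Pi_p)$. With (8), this gives

$$x(B_p)\le1,\qquad x(V_p\cap\Pi_p)\le\delta/p. \tag{9}$$

2) Put $p_0=1/100$ and $B=B_{p_0}$. We claim that no two elements of $B$ fit together. Otherwise $e_{p_0}$ weighs at most $b/2$. Then every element of $V_{p_0}\setminus\Pi_{p_0}$ weighs more than $b/2$, so $x(V_{p_0})\le1+100\delta$.

The elements of profit at least $p_0$ now contribute at most $x(B_{1/2})+x(V_{p_0})/2\le1.51$ to $cx$. Let $y$ be $x/2$ restricted to the other elements. Then $cy\ge0.24$ and $ay\le b/2$, which contradicts (7) for $e_{p_0}$.

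3) *Intermediate profits.* Let $\delta<p\le p_0$ and $\mathcal F=\{F_{p/2}\}$. An element of profit at least $p$ lies in $F_{p/2}$ or has $\mu a_e\ge p/2$. By (6), $X$ has at most $4/p$ such elements. It meets $V_p\setminus\Pi_p$ only if it misses $B_p$, which has probability at most $\delta/p$ by step 2 and (8). With (9), we get $x(V_p)\le5\delta/p^2$.

Put $p_1=100\delta$ and $S=\{e:c_e<p_1\}$. The elements with profit in $[p,2p)$ contribute at most $10\delta/p$. Summing over $p=2^ip_1<p_0$ gives

$$v(E\setminus S)\le v(B)+v(V_{p_0})+20\delta/p_1\le1.25.$$

Hence $v(S)\ge1/2$.

4) *Small profits.* Let $\xi$ be a median of the ratios $a_e/c_e$ on $S$, weighted by $c_ex_e$. The sets $S_1=\{e\in S:a_e\le\xi c_e\}$ and $S_2=\{e\in S:a_e\ge\xi c_e\}$ both have $v$-value at least $1/4$.

Let $X\in\mathcal K$ and $w=\min\{1/4,c(X\cap S_2)\}$. If $X\cap B=\{e\}$, scale the restriction of $x$ to $S_1$ down to profit $w$. Its weight is at most $\xi w\le a(X\cap S_2)\le b-a_e$. By (7), $w\le1-c(X\cap B)+2p_1$. This also holds if $X\cap B=\emptyset$. Taking means and using (8),

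$$\mathbb E\min\{1/4,c(X\cap S_2)\}\le300\delta .$$

Consequently, if $U\subseteq S_2$ and the inequality $\sum_{e\in U}c_ey_e\le\omega$ has order at most $k$, then

$$v(U)\le300\delta(1+4\omega). \tag{10}$$

5) We cover $S_2$. Its elements with $c_e\le1/(8R)$ contribute at most $1/8$, since $x(E)\le R$. For those with $c_e\le2\mu a_e$, the knapsack alone gives (10) with $\omega=4$.

Divide the rest into bands $W_i$ according to $\Lambda^{-i}<c_e\le\Lambda^{1-i}$, for $1\le i\le\lceil\log(8R)/\log\Lambda\rceil$. We have $W_i\subseteq F_\theta$ for $\theta\in(\Lambda^{-i}/4,\Lambda^{-i}/2]$. These intervals are disjoint, so (6) gives $\sum_i\Lambda^{1-i}r(W_i)\le8\Lambda$.

Arrange the bands in $s=\lceil\log(8R)/(k\log\Lambda)\rceil$ groups of at most $k$. For each group, (10) applies with $\omega$ equal to its share of the last sum. Altogether,

$$1/4\le1/8+300\delta(17+s+32\Lambda),$$

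which is the required bound on $\delta$. □

## 3 Fractional points of $P^k$

The first point has coordinates $\alpha$ and $1-\alpha$, like the fractional coordinates of the vertex in [1, Lemma 2.4]. It spreads its profit over many scales, and one rank inequality controls only a bounded amount of that profit.

**Theorem 3.1** For integers $D\ge2$ and $m\ge3k$, we have $\gamma(k,D^m)\ge2-2/D-3k/m$, already for partition matroids.

**Proof:** For $i=0,\dots,m-1$, scale $i$ has $D^i$ blocks. Each block has $D$ elements of weight and profit $D^{-i}$. An independent set takes at most one element from each block. Put $b=Dm$, and add a coloop $q$ of weight $b-3k$ and profit $m-3k$. Multiplying the weights and $b$ by $D^m$ makes them integral.

The rank is at most $D^m$. Every member of $\mathcal L$ has profit at most $m$, by the knapsack if it contains $q$ and by the matroid otherwise. Define $x^o_q=D/(D+1)$, and $x^o_e=1/(D+1)$ elsewhere. Its profit is $\frac D{D+1}(2m-3k)$, so it remains to prove $x^o\in P^k$.

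Let $|\mathcal F|\le k$. For each nonempty $F\in\mathcal F$, choose $s$ with $D^s\le r(F)<D^{s+1}$, and mark the blocks of scale at least $s-1$ that meet $F$. One element from each of these blocks weighs at most $1+1+r(F)D^{-s-1}<3$ in total. The scales below $s-1$ have at most $D^s\le r(F)$ elements.

Hence the union $X_0$ of the unmarked blocks is $\mathcal F$-feasible. For $j=1,\dots,D$, let $X_j$ consist of $q$ and the $j$-th element of every marked block. These sets belong to $\mathcal L$, and $x^o$ is the average of $X_0,\dots,X_D$. □

To obtain the factor $\varepsilon^{-2}$, we need about $\varepsilon^{-2}$ relevant flats on each scale. They will form a two-dimensional grid.

**3.2** Fix positive integers $m$ and $\ell$. Put $u_i=16^i$ and $\tau=m\ell/2$. The problem is defined as follows.

(a) *Elements.* For each scale $1\le i\le\ell$, stage $1\le j\le m$ and position $0\le d\le2m$, there is a set $T(i,j,d)$ of $2mu_i$ elements. They are *heavy* if $d$ is odd and *light* otherwise. There are also $2m$ *selectors* $q_j^+,q_j^-$, which belong to no stage.

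(b) *Matroid.* Each scale $i$ has two lists of $2mu_i$ slots. An element of $T(i,j,d)$ may use the first $(m+j)u_i$ slots of the first list and the first $du_i$ slots of the second. Each selector has a private slot. A set is independent if it can be matched to slots. This is a transversal matroid of rank at most $2m+4m\sum_iu_i\le5m\,16^\ell$.

(c) *Weights.* Start with $\beta_0^+=0$ and treat the stages in order. The light elements of stage $j$ weigh $\beta_{j-1}^++1$. Let $w_j-1$ be their total weight plus $\beta_{j-1}^+$. A heavy element of stage $j$ and scale $i$ weighs $w_ju_\ell/u_i$. Let $\beta_j^+$ be the total weight of stages $1,\dots,j$. Put

$$\beta_j^-=\tau u_\ell w_j+w_j-1,\qquad b=2\beta_m^++1,\qquad a(q_j^\pm)=b-\beta_j^\pm .$$

(d) *Profits.* Put $\pi(j,d)=m+j-\lfloor d/2\rfloor$. The elements of $T(i,j,d)$ have profit $\pi(j,d)/u_i$. Put

$$\Phi_j=\ell\Big((m+j)\pi(j,0)+\sum_{d=1}^{2m}\pi(j,d)\Big),\qquad c(q_j^+)=\Phi_m-\Phi_j,\qquad c(q_j^-)=\Phi_m-\Phi_j+\tau .$$

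The numbers $\Phi_j$ increase with $j$, and $\Phi_m=7m^2\ell$.

The *$j$-load* of a set is the sum of $1/u_i$ over its heavy elements of stage $j$. By (c), a subset of stages $1,\dots,j$ always fits with $q_j^+$, and it fits with $q_j^-$ exactly when its $j$-load is at most $\tau$. In particular $\beta_j^-<\beta_j^+$. No element of a later stage fits with $q_j^\pm$, and no two selectors fit together.

The *excess* of a set $X$ at a triple is

$$\mathrm{ex}_X(i,j,d)=\sum_{j'\le j,\ d'\le d}|X\cap T(i,j',d')|-(m+j+d)u_i .$$

Independent sets have no positive excess.

**Lemma 3.3** The inequality $cx\le\Phi_m$ is valid for $P_{\mathcal L}$.

**Proof:** Let $X$ be an independent subset of stages $1,\dots,j$. On scale $i$ it has at most $(m+j+d)u_i$ elements in positions $0,\dots,d$. Its elements in position $d$ have profit at most $\pi(j,d)/u_i$, which is positive and non-increasing in $d$. Summation by parts gives $c(X)\le\Phi_j$. This settles the members of $\mathcal L$ that contain $q_j^+$ and, with $j=m$, those that contain no selector.

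Suppose that $X$ also fits with $q_j^-$. Lower the profit of each heavy element of stage $j$ by $1/u_i$. This lowers $c(X)$ by at most $\tau$. In all stages up to $j$, the new profit in position $d$ is at most $(m+j-\lceil d/2\rceil)/u_i$. The same summation gives $c(X)\le\Phi_j-m\ell+\tau=\Phi_j-\tau$. □

**Lemma 3.4** Put $\lambda=1/(2m+1/56)$. Let $x^o$ be constant on each $T(i,j,d)$, with

$$x^o(q_j^\pm)=\lambda,\qquad x^o(T(i,j,0))=\lambda\big(2m+2j-\tfrac18\big)u_i,\qquad x^o(T(i,j,d))=2\lambda u_i\quad(d\ge1).$$

If $k\le m^2\ell/112$, then $x^o\in P^k$.

**Proof:** Let $|\mathcal F|\le k$.

1) By König's theorem, each $F$ has a subset $F'$ such that $r(F)$ equals $|F\setminus F'|$ plus the number of slots available to $F'$. We may take $F'$ without selectors. For each scale $i$ that meets $F'$, let $j_i$ and $d_i$ be the largest stage and position occurring in $F'$ on that scale. Then

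$$|X\cap F|-r(F)\le\sum_i\mathrm{ex}_X(i,j_i,d_i). \tag{11}$$

In particular, a set with no positive excess is independent.

For each $F\in\mathcal F$ with $F'\ne\emptyset$, *mark* the triple $(i,j_i,d_i)$ with the largest $i$. We have $\sum_{i'<i}u_{i'}<u_i/8$. So, by (11), $X$ satisfies the rank inequalities of $\mathcal F$ provided that

$$\mathrm{ex}_X\le u_i\ \text{ at all triples},\qquad\mathrm{ex}_X\le-u_i/8\ \text{ at marked triples}. \tag{12}$$

2) Call a stage *crowded* if it has more than $\tau$ marked triples. There are at most $k/\tau\le m/56$ crowded stages. For odd $d$, call the pair $T(i,j,d),T(i,j,d+1)$ *protected* if $(i,j,d)$ is marked and $j$ is not crowded.

The set $X_j^\pm$ consists of $q_j^\pm$ and, on each scale $i$, the following numbers of elements of stage $j$, in units of $u_i$.

| Set | $T(i,j,0)$ | Protected pair | Other pair |
|---|---|---|---|
| $X_j^-$ | $m+j$ | $(1,1)$ | $(0,2)$ |
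| $X_j^+$, $j$ not crowded | $m+j-1/8$ | $(1,1)$ | $(2,0)$ |
| $X_j^+$, $j$ crowded | $m+j-9/8$ | does not occur | $(2,0)$ |

For crowded $j$, let $X_j^0$ consist of $mu_i$ elements of $T(i,j,0)$ for every $i$. All elements are chosen uniformly at random within their sets $T(i,j,d)$.

3) The sets $X_j^-$ and $X_j^0$ have no positive excess, and the $j$-load of $X_j^-$ is at most $\tau$. Both therefore belong to $\mathcal L$.

The set $X_j^+$ belongs to $\mathcal K$. If $j$ is not crowded, its excess is $7u_i/8$ at the unmarked triples $(i,j,d)$ with $d$ odd, and $-u_i/8$ at the other triples of stage $j$. If $j$ is crowded, its excess in stage $j$ is at most $-u_i/8$. In a later stage the excess is at least $u_i$ lower than in stage $j$, and in an earlier stage no element is counted. Hence (12) holds, and $X_j^+$ is $\mathcal F$-feasible.

4) Take each $X_j^\pm$ with probability $\lambda$ and each $X_j^0$ with probability $\lambda/m$. The total is at most $\lambda(2m+1/56)=1$. Give the remainder to the empty set. The mean is $x^o$, so $x^o\in P(\mathcal F)$. □

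**Theorem 3.5** If $k\le m^2\ell/112$, then $\gamma(k,5m\,16^\ell)\ge1+1/(112m+1)$, already for transversal matroids.

**Proof:** Stage $j$ and its two selectors contribute

$$\lambda\big(2\Phi_m+\tau-\ell(m+j)/8\big)\ge\lambda(2\Phi_m+m\ell/4)$$

to $cx^o$. Thus $cx^o/\Phi_m\ge\lambda(2m+1/28)=1+1/(112m+1)$. Apply Lemmas 3.3 and 3.4. □

## 4 Facets of large order for $P_{\mathcal L}$

An exact description can require far more than an approximate one. The matroid below is taken from the oracle lower bound in [5]. We add a centerpoint argument, which gives one point lying in $P(\mathcal F)$ for all small families at once.

**Example 4.1** Let $\rho\ge3$, $E=\{1,\dots,2\rho\}$ and $a_e=e$. The $\rho$-subsets have $\rho^2+1$ possible weights. Let $b$ be a most frequent one, and let $\mathcal C$ be the family of $\rho$-subsets of weight $b$. No two members of $\mathcal C$ differ by a single exchange. Hence the other $\rho$-subsets are the bases of a matroid in which the members of $\mathcal C$ are circuit-hyperplanes.

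No member of $\mathcal L$ has both size $\rho$ and weight $b$. Therefore

$$\sum_{e\in E}(e+1)x_e\le b+\rho-1 \tag{13}$$

is valid for $P_{\mathcal L}$. Its right side is at most $3\rho^2$. Each $C\in\mathcal C$ fits in the knapsack and violates (13) by 1. It violates (1) only for $F=C$, since its proper subsets are independent and its proper supersets have rank $\rho$.

By the centerpoint theorem [9, Section 1.4], there is $x^o\in\mathbb R^{2\rho}$ such that every closed half-space containing $x^o$ contains at least $|\mathcal C|/(2\rho+1)$ members of $\mathcal C$. If fewer members than this are deleted, $x^o$ lies in the convex hull of the rest. Thus $x^o$ violates (13) by 1, and $x^o\in P(\mathcal F)$ whenever

$$|\mathcal F|<K_\rho:=\frac{\binom{2\rho}{\rho}}{(\rho^2+1)(2\rho+1)} .$$

It follows that $\gamma(k,\rho)\ge1+1/(3\rho^2)$ for $k<K_\rho$. Since $b\ge2\rho$, the polytope $P_{\mathcal L}$ is full-dimensional, and one of its facets cuts off $x^o$. That facet has order at least $K_\rho=\Omega(2^n/n^{7/2})$, where $n=|E|$. There are only $2^n$ rank inequalities in all.

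## 5 The order needed in a Branch and Cut method

We now collect the bounds into the main result. Let $\kappa(\varepsilon,R)$ be the least $k$ with $\gamma(k,R)\le1+\varepsilon$.

**Theorem 5.1**

(a) If $k\ge1$ and $t=k/\log R\le1/2$, then, with absolute constants,

$$\gamma(k,R)=2-\Theta\big(t\log(1/t)\big).$$

(b) There are absolute constants $\varepsilon_0,c_1,c_2>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $R\ge\varepsilon^{-2}$,

$$c_1\frac{\log R}{\varepsilon^2}+2^{c_1/\sqrt\varepsilon}\ \le\ \kappa(\varepsilon,R)\ \le\ c_2\frac{\log R}{\varepsilon^2}+(1/\varepsilon)^{c_2/\varepsilon}.$$

**Proof:** (a) Theorem 2.3 with $\Lambda=2/\sqrt t$ gives $2-\gamma=\Omega(t\log(1/t))$. For the converse, take $D=\lceil1/t\rceil$ and $m=\lfloor\log R/\log D\rfloor$. If $m\ge3k$, Theorem 3.1 gives $2-\gamma\le2t+6t\log D$. Otherwise $t\log D>1/3$, and $2-\gamma\le1$ suffices.

(b) The upper bound is Theorem 2.2 with $h=\lceil13/\varepsilon\rceil$. For the lower bound, apply Theorem 3.5 with $m=\lfloor1/(114\varepsilon)\rfloor$ and $\ell=\lfloor(\log R)/8\rfloor$. Both $5m$ and $16^\ell$ are at most $\sqrt R$, so $\kappa>m^2\ell/112$. Example 4.1 with $\rho=\lfloor1/(2\sqrt\varepsilon)\rfloor$ gives $\kappa\ge K_\rho$. Average these two bounds. □

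Thus exact separation of all cuts of order $o(\log R)$, which include the unlifted cuts of [1], still leaves a worst-case gap tending to 2. This statement concerns cuts derived from the original constraints. It does not cover lifting over the whole matroid, or cuts derived from earlier cuts, since these operations can increase the order.

The proof of Theorem 2.2 also shows what a separation routine gains by aggregating rank inequalities first. The family $\mathcal F_2$ can be replaced there by the at most $2h$ inequalities

$$\int_0^{\eta^2}x(F(\mu_l,\theta))\,d\theta\le\psi(\mu_l).$$

So if a non-negative combination of rank inequalities counts as one row, then $(1/\varepsilon)^{O(1/\varepsilon)}$ rows per cut give gap $1+\varepsilon$, whatever the rank.

The term of $\kappa(\varepsilon,R)$ that grows with $R$ is determined above up to a constant factor. The exact growth of the term that depends only on $\varepsilon$ remains open.
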